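\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{conj}{Conjecture}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Ss}{\mathcal S}
\newcommand{\nm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax and Polynomial-Time Rates for Testing Linear Hypotheses in High Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial penalized tests of $r$ linear constraints match the oracle tests when every nonzero nuisance coefficient is large. We determine what can be achieved without this assumption when the distribution of the predictors is unknown. Suppose that $s$ of the $p$ nuisance coefficients are nonzero, and let $k=s\log p$. For every $r\le n$, the smallest detectable squared distance from the null is $\sqrt r/n+k(k+r)/n^2$, up to a factor $n^{o(1)}$. The lower bound for the term $kr/n^2$ rests on a function of a population covariance matrix whose posterior mean is nearly the projection onto the kernel of a latent design matrix. We also give a semidefinite programming test with rate $\sqrt r/n+(k/n)\min\{1,k\sqrt r/n\}$. Under the bipartite planted clique conjecture, with $p$ polynomial in $n$, no polynomial-time test improves this rate by a power of $n$. Thus, once signal strength conditions are removed, theory and computation separate as soon as $k$ exceeds $\sqrt n$, for every polynomial growth rate of $r$ strictly between $1$ and $n$.
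\end{abstract}

\section{Introduction}

Hypotheses about a prespecified set of regression coefficients must often be tested with more nuisance coefficients than observations. For generalized linear models (GLMs), Shi et al.\ (2019) proposed partial penalized tests of $\mathrm H_0:\mathbf C\beta^*_{\mathcal M}=t$, where the number $r$ of constraints may grow with $n$. Their guarantees concern an unidentified local minimizer of a non-convex objective. Jacobson (2024) proved that two steps of a local linear approximation algorithm return the oracle estimators with high probability. The computed tests therefore behave like tests that know the support, whose power becomes nontrivial at squared distance $\sqrt r/n$ from the null.

These results, and the recent extension by Ham, Yu and Jacobson (2026), require every nonzero nuisance coefficient to be large enough to be selected. This leaves two basic questions. What is the best possible test of a linear hypothesis when weak coefficients are allowed? Can that test be computed?

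Let $s$ bound the number of nonzero nuisance coefficients and put $k=s\log p$. For a single coefficient both answers are known. The optimal squared separation is $1/n+k^2/n^2$ (Cai and Guo, 2017), and the debiased lasso attains it in polynomial time (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Xie and Huang (2026) treat one constraint with general loadings and give evidence of computational barriers caused by the loadings. For growing $r$, Mitra and Zhang (2016) obtain chi-square inference under a condition that, for ordinary sparsity, reads $s^2r\ll n$ up to logarithms. Quadratic score tests for large blocks are studied by Guo and Chen (2016), Chen, Li and Chen (2023), and Yang, Guo and Zhu (2022). These works give sufficient conditions for particular tests and do not identify the optimal rate.

In this paper, we answer both questions for all $r\le n$. Up to factors $n^{o(1)}$, the optimal squared separation is
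\begin{equation}\label{rates}
\rho_S^2=\frac{\sqrt r}{n}+\frac kn\cdot\frac{k+r}{n}
\qquad\text{and}\qquad
\rho_P^2=\frac{\sqrt r}{n}+\frac kn\min\Big\{1,\frac{k\sqrt r}{n}\Big\}
\end{equation}
among all tests and among polynomial-time tests, respectively. The lower bound for $\rho_P$ assumes the bipartite planted clique conjecture and polynomial $p$. All other statements are unconditional.

The rate $\rho_S^2$ is not the sum of the oracle rate and the single-coefficient rate. At $r=n^{0.9}$ and $k=n^{0.6}$, for example, that sum is of order $n^{-0.55}$, whereas $\rho_S^2\asymp n^{-0.5}$ and $\rho_P^2\asymp n^{-0.4}$. The cost of computation can be much larger. At $r=k=n^{2/3}$ an exhaustive search attains the oracle rate $n^{-2/3}$, while polynomial-time tests are limited to $n^{-1/3}$.

The main difficulty is the lower bound $kr/n^2$. With a fixed design, one can hide an alternative by moving along the kernel of the design matrix. With a random design, the parameter may not depend on the sample. We construct a function of the population covariance whose posterior mean is nearly the projection onto the kernel, and we show that its posterior fluctuations cannot be detected. Random covariance matrices were used by Verzelen and Gassiat (2018) and Kong and Valiant (2018) to prove lower bounds for estimating signal strength in dense regression, and their work motivated this construction. Our tests combine the constrained debiasing of Zhang and Zhang (2014), Javanmard and Montanari (2014) and Mitra and Zhang (2016) with quadratic score statistics. The polynomial-time version uses the semidefinite certificate for sparse eigenvalues of d'Aspremont et al.\ (2007) and Berthet and Rigollet (2013).

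Section \ref{s:setup} formulates the problem. Section \ref{s:alg} defines the tests and Section \ref{s:upper} gives their rates. Section \ref{s:lower} gives the matching lower bounds, and Section \ref{s:end} concludes. The appendices contain the proofs and a discussion of the conditions.

\subsection*{Notation}
We write $\nm\cdot$ for the Euclidean and operator norms, $\nm\cdot_F$ for the Frobenius norm, $\nm\cdot_{\max}$ for the largest absolute entry, and $\nm\cdot_{\psi_2}$ for the sub-Gaussian norm. A prime denotes a transpose. The Euclidean norm of the $2s$ largest entries of $v$ in absolute value is $\nm v_{(2s)}$. The indicator vector of a set $\Ss$ is $1_\Ss$. Positive constants $c,C$ may change from line to line. An event holds \emph{with high probability} if its probability tends to one.

\section{Linear Hypotheses without Signal Strength Conditions}\label{s:setup}

Given its linear predictor $\eta$, the response has density
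\[
f(y\mid\eta)=\exp\big\{(y\eta-b(\eta))/\phi\big\}\,c(y).
\]
Consider $\mathrm H_0:\mathbf C\beta^*_{\mathcal M}=t$, normalized so that $\mathbf C\mathbf C'=I_r$. After an orthogonal change of coordinates within $\mathcal M$, the vector $\theta=\mathbf C\beta^*_{\mathcal M}$ is a block of coefficients. The other $|\mathcal M|-r$ coordinates of $\mathcal M$ join the nuisance vector and count towards its sparsity. We therefore observe $n$ independent copies of $(w,y)$, where
\[
w=(z',x')'\in\R^{r}\times\R^p,\qquad \gamma=(\theta',\beta')',\qquad \eta=w'\gamma,
\]
and we test $\mathrm H_0:\theta=t$. Our $s$ corresponds to the dimension of the reduced oracle model in Jacobson (2024).

Let $\Sigma=\E ww'$ and let $\V$ be the set of vectors $(h',\delta')'\in\R^r\times\R^p$ with $\nm\delta_0\le2s$. We fix the exponential family and constants $L\ge20$ and $\kappa\in(0,1/2)$, and assume:
\begin{enumerate}[label=(A\arabic*)]
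\item $b$ is finite on $\R$, $0<b''\le L$, $|b'''|\le L$, and $\phi\le L$.
\item $\Sigma\succeq I/L$; $v'\Sigma v\le L\nm v^2$ for $v\in\V$; and $\nm{v'w}_{\psi_2}^2\le L\,v'\Sigma v$ for all $v$.
\item $\nm\beta_0\le s$ and $\nm\beta,\nm\theta,\nm t\le1$.
\item $1\le r\le n\le p$, $\;1\le s\le p^{1/2-\kappa}$, and $k=s\log p\le n^{1-\kappa}$.
\end{enumerate}
No lower bound is placed on the nonzero coefficients, and the inverse information need not be sparse. Condition (A4) allows $\log p$ to grow like a power of $n$.

For a possibly randomized test $\psi$, define
\[
\mathcal R(\psi,\rho)=\sup_{\theta=t}\E\psi+\sup_{\nm{\theta-t}\ge\rho}\E(1-\psi).
\]
Both suprema range over all predictor distributions and coefficients satisfying (A2) and (A3). Tests may use $s$, $L$ and the family. In statements about running time we adopt the usual idealization of real arithmetic, exact solution of explicit convex programs, and exact sampling from normal laws and from $f(\cdot\mid0)$. Ma and Wu (2015) discuss discretization.

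\section{Testing Algorithms}\label{s:alg}

Split the data into two parts of size $N=\lfloor n/2\rfloor$. On the first part, let $\mathcal L(\gamma)=N^{-1}\sum_i\{b(w_i'\gamma)-y_iw_i'\gamma\}$ and compute the reduced model lasso
\[
\tilde\beta\in\arg\min_{\nm\beta\le1}\ \mathcal L(t,\beta)+\lambda\nm\beta_1,\qquad \lambda=C_\lambda\sqrt{\log p/N}.
\]
Let $\hat\beta$ retain the $s$ largest entries of $\tilde\beta$ in absolute value, and put $\hat\gamma=(t',\hat\beta')'$.

On the second part, let $W=[Z,X]$ be the design matrix, $e_i=y_i-b'(w_i'\hat\gamma)$, and $D=\diag\{b''(w_i'\hat\gamma)\}$. Distant alternatives are detected by
\[
T_0=\frac1{N-1}\sum_{i\ne j}z_i'z_j\,e_ie_j+\frac1N\nm{X'e}_{(2s)}^2 .
\]
For nearby alternatives we replace $Z$ by a matrix $U\in\R^{N\times r}$, with rows $u_i'$, that is nearly orthogonal to the nuisance predictors. Put $d=r+k$ and
\[
G=[G_z,G_x]=N^{-1/2}\big(U'DW-N[I_r,0]\big).
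\]
For a constant $B$, we always require
\begin{equation}\label{U0}
\nm U^2\le BN,\qquad \max_i\nm{u_i}^2\le Bd .
\end{equation}
The \emph{exhaustive program} adds the constraint
\begin{equation}\label{US}
\nm{Gv}^2\le Bd\nm v^2\quad\text{for all }v\in\V .
\end{equation}
The \emph{semidefinite program} instead asks for a symmetric matrix $E$ such that
\begin{equation}\label{UP}
\nm{G_z}^2\le Bd,\qquad G_x'G_x\preceq\frac{Bd}{N}X'X+E,\qquad \nm E_{\max}\le B\sqrt r\log p .
\end{equation}
Since $G$ is affine in $U$, Schur complements turn \eqref{U0} and \eqref{UP} into linear matrix inequalities of polynomial size. In either program we choose any feasible $U$, without using the responses of the second part, and compute
\[
T_1=\frac1N\sum_{i\ne j}u_i'u_j\,e_ie_j .
\]

Set $\Lambda=r+k$ for the exhaustive program and $\Lambda=r+k\sqrt r$ for the semidefinite program. Let $\omega=\omega_n\to\infty$ arbitrarily slowly. We reject $\mathrm H_0$ in either of the following cases:
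\begin{enumerate}[label=(\roman*)]
\item $T_0>\omega(\sqrt r+k)$;
\item $\Lambda\le n/\omega^2$, the program is feasible, and $T_1>\omega(\sqrt r+k\Lambda/n)$.
\end{enumerate}
We call the exhaustive test $\psi_S$ and the polynomial-time test $\psi_P$.

\section{Separation Rates of the Tests}\label{s:upper}

The two tests attain the rates in \eqref{rates} with no loss of logarithmic factors.

\begin{thm}\label{t:upper}
Suppose that \emph{(A1)--(A4)} hold and that $C_\lambda$ and $B$ are sufficiently large constants. For every sequence $\omega\to\infty$,
\[
\mathcal R(\psi_S,\omega^3\rho_S)\to0\qquad\text{and}\qquad\mathcal R(\psi_P,\omega^3\rho_P)\to0 .
\]
\end{thm}

In each rate, $k/n$ is the squared error of the initial estimator. The factor multiplying it bounds the fraction of that error which leaks into the tested directions. The exhaustive program controls the leakage by searching over supports. The semidefinite program can only enforce a bound that has a short certificate.

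\section{Lower Bounds}\label{s:lower}

In this section $t=0$. The results hold for each family satisfying (A1), with known dispersion, and they use only Gaussian predictors.

\subsection{A lower bound for all tests}

\begin{thm}\label{t:lower}
Suppose that \emph{(A1)--(A4)} hold. For every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_\psi\ \mathcal R(\psi,n^{-\epsilon}\rho_S)\ge1 .
\]
\end{thm}

We describe the idea behind the term $kr/n^2$. Let the nuisance predictors load on roughly $q=n^{1+\epsilon}$ latent factors. A weak sparse nuisance vector then acts like a dense Gaussian vector of factor coefficients. Let $V=[Z,F]$ be the $n\times q$ matrix of tested predictors and factors. Write $P$ for the projection onto the tested coordinates and $H$ for the projection onto $\ker V$. Adding a small multiple of $PH+HP$ to the prior covariance of the coefficients gives $\theta$ positive variance. It changes neither the law of the nuisance coefficients nor, because $VH=0$, the law of the responses.

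This is not a legitimate prior, since $H$ depends on the sample. The next lemma supplies a substitute. A \emph{trace polynomial} of degree at most $\ell$ in a symmetric $q\times q$ matrix $\Theta$ is a linear combination of terms $\Theta^{j_0}\prod_{i\ge1}(q^{-1}\tr\Theta^{j_i})$ with $\sum_{i\ge0}j_i\le\ell$.

\begin{lemma}\label{l:post}
Let $q\ge n$, and let $\Theta^{-1}$ be Wishart with $4q$ degrees of freedom and scale matrix $I_q/(3q)$. Given $\Theta$, let $V\in\R^{n\times q}$ have independent $N(0,\Theta)$ rows. For fixed $\ell$ and all large $q$, there is a trace polynomial $H$ of degree at most $\ell$, with coefficients bounded in terms of $\ell$ alone, such that
\[
\E[H(\Theta)\mid V]=(I_q-V'V/q)^\ell .
\]
\end{lemma}

When $q\gg n$, the nonzero eigenvalues of $V'V/q$ are close to one, so the right side is close to the projection onto $\ker V$. The matrix $H(\Theta)$ itself is far from its posterior mean. The following lemma shows that the mean is nevertheless all that matters.

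\begin{lemma}\label{l:mix}
Let $Q$ be a symmetric $n\times n$ matrix function of a standard Gaussian vector. Suppose that $\nm Q\le\zeta$, that $\nm{\E Q}_F\le\zeta$, and that $Q$ is $(\zeta/\sqrt n)$-Lipschitz in Frobenius norm. If $\zeta\le n^{-c}$ for a fixed $c>0$, then the total variation distance between the mixture $\E N(0,I+Q)$ and $N(0,I)$ tends to zero, uniformly over such $Q$.
\end{lemma}

\subsection{A lower bound for polynomial-time tests}

In the bipartite planted clique problem one observes an $N_1\times N_2$ binary matrix. Under the null its entries are independent fair bits. Under the alternative, a uniformly chosen $K_1\times K_2$ submatrix is replaced by ones. We use the following hardness assumption of Brennan and Bresler (2020).

\begin{conj}\label{c:bpc}
Along any sequence with $\log N_1\asymp\log N_2\to\infty$, $K_1=o(\sqrt{N_1})$ and $K_2=o(\sqrt{N_2})$, the sum of the two error probabilities of every randomized polynomial-time algorithm has positive limit inferior.
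\end{conj}

\begin{thm}\label{t:comp}
Suppose that \emph{(A1)--(A4)} and Conjecture \ref{c:bpc} hold, and that $p=n^{O(1)}$. For every $\epsilon>0$ and every randomized polynomial-time test $\psi$,
\[
\liminf_{n\to\infty}\mathcal R(\psi,n^{-\epsilon}\rho_P)>0 .
\]
\end{thm}

Comparing exponents in Theorems \ref{t:upper}, \ref{t:lower} and \ref{t:comp} gives the full phase diagram.

\begin{cor}
Under the conditions of Theorem \ref{t:comp}, let $r=n^{u+o(1)}$ and $s=n^{v+o(1)}$. The optimal squared separations among all tests and among polynomial-time tests are $n^{e_S-1+o(1)}$ and $n^{e_P-1+o(1)}$, where
\[
e_S=\max\Big\{\frac u2,\ 2v-1,\ u+v-1\Big\},\qquad
e_P=\max\Big\{\frac u2,\ \min\Big(v,\ 2v-1+\frac u2\Big)\Big\}.
\]
In particular, $e_P>e_S$ if and only if $v>1/2$ and $0<u<1$. The oracle exponent $u/2$ is attainable if and only if $v\le\min\{1/2+u/4,\,1-u/2\}$, and it is attainable in polynomial time if and only if $v\le1/2$.
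\end{cor}

\section{Concluding Remarks}\label{s:end}

Under a signal strength condition, a simple algorithm reproduces the oracle tests. Without that condition the oracle rate, the minimax rate and the polynomial-time rate can all differ, and we have determined their exponents. Our lower bounds lose a factor $n^\epsilon$, so the exact subpolynomial factors remain open. Conjecture \ref{c:bpc} is used for unbalanced matrices, and we do not know how to replace it by the ordinary planted clique conjecture. Lemmas \ref{l:post} and \ref{l:mix} do not involve sparsity and may help to transfer other fixed design lower bounds to random designs.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} 41.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
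\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
\item Chen, J., Li, Q. and Chen, H. Y. (2023). Testing generalized linear models with high-dimensional nuisance parameters. \emph{Biometrika} 110.
\item d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.
\item Guo, B. and Chen, S. X. (2016). Tests for high dimensional generalized linear models. \emph{J. R. Stat. Soc. B} 78.
\item Haff, L. R. (1979). An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.} 9.
\item Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.
\item Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
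\item Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
\item Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.
\item Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group lasso. \emph{Electron. J. Stat.} 10.
\item Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. \emph{Ann. Statist.} 47.
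\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\item Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Yang, W., Guo, X. and Zhu, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
\end{list}}

\appendix
\section{Theoretical Proofs}

\subsection{Proof of the upper bounds}

It suffices to argue along an arbitrary sequence of distributions in the model. Constants depend only on $L$ and the family. Write $h=\theta-t$, $\Delta=\gamma-\hat\gamma=(h',\delta')'$ and $\varepsilon_i=y_i-b'(w_i'\gamma)$. By (A1), $\E[e^{a\varepsilon_i}\mid w_i]\le e^{L^2a^2/2}$ for all real $a$.

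Let $\mathcal I_g=\E\,b''(w'g)ww'$. For $g\in\V$ with $\nm g\le2$,
\begin{equation}\label{info}
c\Sigma\preceq\mathcal I_g\preceq L\Sigma .
\end{equation}
Indeed, (A2) and the Cauchy--Schwarz inequality give $\E(w'v)^21\{|w'g|>T\}\le v'\Sigma v/2$ for a large constant $T$, and $b''$ is bounded below on $[-T,T]$.

\begin{lemma}\label{l:pilot}
We have $\Delta\in\V$ and, with high probability, $\nm h^2\le\nm\Delta^2\le C(\nm h^2+k/n)$.
\end{lemma}

\begin{proof}
All data in this proof come from the first part of the sample. Define
\[
\mathcal B(v)=\frac1N\sum_i\big\{b(\eta_i+w_i'v)-b(\eta_i)-b'(\eta_i)w_i'v\big\}\ge0 .
\]
We first bound $\mathcal B$ below by the small-ball method of Mendelson (2015). By (A2) and the Paley--Zygmund inequality, there are constants $a,c_1>0$ with $\Pr(|w'v|\ge2a)\ge4c_1$ for all unit $v$. Let $\mathcal U$ consist of the unit vectors whose first block is a multiple of $h$ and whose second block has $\ell_1$ norm at most $c_2\sqrt{N/\log p}$.

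Put $\chi(u)=\min\{1,(|u|/a-1)_+\}$. By symmetrization and contraction, the expected supremum over $\mathcal U$ of $|N^{-1}\sum_i\chi(w_i'v)-\E\chi(w'v)|$ is at most $C(N^{-1/2}+c_2)$. Choose $c_2$ small. By bounded differences, with high probability every $v\in\mathcal U$ has $|w_i'v|\ge a$ for at least $2c_1N$ indices. For a large constant $T$, at most $c_1N$ indices have $|\eta_i|>T$, with high probability. Since $b''$ is bounded below on $[-T-3a,T+3a]$ and each summand of $\mathcal B$ increases as $w_i'v$ moves away from zero,
\begin{equation}\label{rsc}
\mathcal B(uv)\ge cu^2\qquad(v\in\mathcal U,\ 0\le u\le3).
\end{equation}

With high probability, $\nm{X'\varepsilon/N}_{\max}\le\lambda/2$ and $\mathcal B((-h',0')')\le C\nm h^2$. Put $\tilde\delta=\tilde\beta-\beta$ and $\tilde\Delta=(-h',\tilde\delta')'$. Comparing the lasso objective at $\tilde\beta$ and at $\beta$ gives
\[
\mathcal B(\tilde\Delta)+\tfrac\lambda2\nm{\tilde\delta}_1\le C\nm h^2+2\lambda\sqrt s\,\nm{\tilde\delta}.
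\]
Hence $\nm{\tilde\delta}_1\le(C/\lambda+4\sqrt s)\nm{\tilde\Delta}$. For large $C_\lambda$ and $n$, this places the direction of $\tilde\Delta$ in $\mathcal U$. Now \eqref{rsc} yields $\nm{\tilde\Delta}^2\le C(\nm h^2+s\lambda^2)$. Finally, $\hat\beta$ is a closest $s$-sparse vector to $\tilde\beta$, so $\nm{\hat\beta-\beta}\le2\nm{\tilde\delta}$.
\end{proof}

From now on we condition on the first part of the sample.

\begin{lemma}\label{l:feas}
If $d\le N$, both programs are feasible with high probability. With high probability, every feasible $U$ satisfies $\nm{G\Delta}^2\le C\Lambda\nm\Delta^2$.
\end{lemma}

\begin{proof}
Take $u_i=[I_r,0]\,\mathcal I_{\hat\gamma}^{-1}w_i$. By \eqref{info} and (A2), $\nm{a'u_i}_{\psi_2}\le C$ for unit $a$. Standard net bounds give $\nm U^2\le CN$ and $\max_i\nm{u_i}^2\le C(r+\log N)$ with high probability. This proves \eqref{U0}.

We have $\E u_iD_{ii}w_i'=[I_r,0]$. For unit $a\in\R^r$ and unit $v\in\V$, the variable $a'Gv$ is therefore $N^{-1/2}$ times a sum of independent centered sub-exponential variables. Take a $1/4$-net for $a$ and, on each support, a $1/4$-net for $v$. There are at most $e^{Cd}$ pairs of net points. Bernstein's inequality and $d\le N$ give \eqref{US}, which includes the first constraint in \eqref{UP}.

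Next, write
\[
G_x'G_x=\frac1N\sum_i\nm{u_i}^2D_{ii}^2x_ix_i'+E,\qquad
E_{jl}=\frac1N\sum_{i\ne i'}\langle u_iD_{ii}x_{ij},\,u_{i'}D_{i'i'}x_{i'l}\rangle .
\]
The first matrix is at most $C(d/N)X'X$. For a set $I$ of observations, let $S_{I,j}=N^{-1/2}\sum_{i\in I}u_iD_{ii}x_{ij}$. Then $E_{jl}$ is the average of $4\langle S_{I,j},S_{I^c,l}\rangle$ over all subsets $I$. Let $m=\lceil3\log p\rceil\le N$. Bernstein's inequality gives $\nm{a'S_{I,j}}_{L^m}\le C\sqrt m$ for unit $a$. By independence of the two sums and Minkowski's inequality, $\nm{E_{jl}}_{L^m}\le Cm\sqrt r$. Markov's inequality and a union bound over the $p^2$ entries complete the proof of \eqref{UP}.

The last claim is immediate under \eqref{US}. Under \eqref{UP}, use $\nm{X\delta}^2\le CN\nm\delta^2$, which holds with high probability, and $\delta'E\delta\le2s\nm E_{\max}\nm\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
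\textbf{Part 1: the statistic $T_0$.}
Let $g=(g_z',g_x')'=\E we=\int_0^1\mathcal I_{\hat\gamma+u\Delta}\Delta\,du$. Since $\nm{g_z}^2+\nm{g_x}_{(2s)}^2$ is the supremum of $(v'g)^2$ over unit $v\in\V$, \eqref{info} gives
\[
c\nm\Delta^2\le\nm{g_z}^2+\nm{g_x}_{(2s)}^2\le C\nm\Delta^2 .
\]
The covariance of $ze$ has bounded operator norm. Thus the first term of $T_0$ has mean $N\nm{g_z}^2$ and variance at most $C(r+N\nm{g_z}^2)$. By Bernstein's inequality, $\nm{X'e/N-g_x}_{(2s)}^2\le Ck/N$ with high probability. Using Lemma \ref{l:pilot},
\begin{equation}\label{T0}
cn\nm h^2-O_p(\sqrt r+k)\le T_0\le Cn\nm h^2+O_p(\sqrt r+k).
\end{equation}

\textbf{Part 2: the statistic $T_1$.}
Suppose that $\Lambda\le n/\omega^2$ and $\nm h\to0$. Write $e=\mu+\varepsilon$. Taylor's theorem gives $\mu=DW\Delta+\xi$, with $\E\nm\xi^2\le CN\nm\Delta^4$ and $\E\nm\mu^2\le CN\nm\Delta^2$. By Lemmas \ref{l:pilot} and \ref{l:feas},
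\[
\nm{N^{-1/2}U'\mu-\sqrt Nh}^2=O_p(\Lambda\nm\Delta^2+N\nm\Delta^4)=o_p(N\nm h^2)+O_p(k\Lambda/n).
\]
Let $A$ be $UU'/N$ with its diagonal set to zero, and let $\nu=\nm{U'\mu}^2/N$. By \eqref{U0},
\[
|\mu'A\mu-\nu|\le Bd\nm\mu^2/N,\qquad \nm A_F^2\le B^2r,\qquad \nm{A\mu}^2\le C(\nu+d\nm\mu^2/N).
\]
Given $W$, the variables $\varepsilon'A\varepsilon$ and $\mu'A\varepsilon$ are centered, with variances at most $C\nm A_F^2$ and $C\nm{A\mu}^2$. Hence
\[
T_1=e'Ae=\nu+O_p(\sqrt r+\sqrt\nu+d\nm\Delta^2).
\]
Under the null, this gives $T_1=O_p(\sqrt r+k\Lambda/n)$. If $n\nm h^2/(\sqrt r+k\Lambda/n)\to\infty$, it gives $T_1=N\nm h^2(1+o_p(1))$.

\textbf{Part 3: conclusion.}
Parts 1 and 2 show that the type I error vanishes. Suppose now that
\[
n\nm h^2\ge\omega^4\big(\sqrt r+k\min\{1,\Lambda/n\}\big).
\]
If $n\nm h^2\ge\omega^{3/2}(\sqrt r+k)$, then $T_0$ rejects with high probability by \eqref{T0}. Otherwise we must have $\Lambda\le n/\omega^2$ and $\nm h^2\le\omega^{3/2}\Lambda/n\to0$, so $T_1$ rejects with high probability. It remains to note that $\sqrt r+k\min\{1,\Lambda/n\}$ is at most $n\rho_S^2$ for the exhaustive program and at most $Cn\rho_P^2$ for the semidefinite program. The latter bound uses $kr/n\le\sqrt r(1+k^2/n)$, which holds because $r\le n$.
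\end{proof}

\subsection{Proofs of the two main lemmas}

\begin{proof}[Proof of Lemma \ref{l:post}]
Let $\Omega=\Theta^{-1}$, $M=3qI+V'V$ and $2a=3q+n-1$. The posterior density of $\Omega$ is
\[
\pi(\Omega)\propto(\det\Omega)^a\exp\{-\tr(M\Omega)/2\}.
\]
We integrate by parts as in Haff (1979). Put $\partial_{ij}=\frac12(1+1\{i=j\})\,\partial/\partial\Omega_{ij}$. For a scalar function $g$, let $\partial g=(\partial_{ij}g)$. For a matrix function $H$, let $(\partial H)_{il}=\sum_j\partial_{ij}H_{jl}$. Then $\partial(gH)=g\,\partial H+(\partial g)H$ and $\partial\log\pi=a\Theta-M/2$.

Let $H$ be a trace polynomial of degree at most $\ell$. When $a>\ell+1$, the function $\pi H$ vanishes at the boundary of the positive definite cone and decays exponentially, and its derivatives are integrable. Therefore $\int\partial(\pi H)\,d\Omega=0$, that is,
\[
M\,\E[H\mid V]=\E[2a\Theta H+2\partial H\mid V].
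\]
Define $H_0=I$ and $H_{j+1}=4H_j-q^{-1}(2a\Theta H_j+2\partial H_j)$. These functions do not depend on $V$. Since $4I-M/q=I-V'V/q$, induction gives $\E[H_j\mid V]=(I-V'V/q)^j$, provided that each $H_j$ is a trace polynomial of degree at most $j$.

To verify this, differentiate: $d\Theta^j=-\sum_{i=1}^j\Theta^i(d\Omega)\Theta^{j+1-i}$. It follows that
\[
2\partial\Theta^j=-j\Theta^{j+1}-\sum_{i=1}^j(\tr\Theta^i)\Theta^{j+1-i},\qquad \partial\tr\Theta^j=-j\Theta^{j+1}.
\]
Thus $q^{-1}\partial$ preserves trace polynomials with bounded coefficients and raises the degree by one. Since $2a/q\le4$, we may take $H=H_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:mix}]
Let $\tilde Q$ be an independent copy of $Q$. Gaussian integration shows that one plus the chi-square divergence of the mixture from $N(0,I)$ equals $\E e^\Phi$, where
\[
\Phi=-\tfrac12\log\det(I-Q\tilde Q)=\sum_{j\ge1}\frac{\tr(Q\tilde Q)^j}{2j}.
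\]
For large $n$, the gradient of $\Phi$ in either matrix has Frobenius norm at most $\zeta\sqrt n$. Hence $\Phi$ is $\sqrt2\zeta^2$-Lipschitz in the underlying Gaussian vectors, and Gaussian concentration gives $\E e^\Phi\le\exp(\E\Phi+\zeta^4)$.

Define the tensor $T_{i_1\cdots i_{2j}}=\E\,Q_{i_1i_2}Q_{i_3i_4}\cdots Q_{i_{2j-1}i_{2j}}$. By independence and the Cauchy--Schwarz inequality,
\[
|\E\tr(Q\tilde Q)^j|=\Big|\sum T_{i_1i_2\cdots i_{2j}}T_{i_2\cdots i_{2j}i_1}\Big|\le\sum T_{i_1\cdots i_{2j}}^2=\E\{\tr(Q\tilde Q)\}^j .
\]
The variable $\tr(Q\tilde Q)$ has mean $\nm{\E Q}_F^2\le\zeta^2$ and is also $\sqrt2\zeta^2$-Lipschitz. Its $j$th moment is therefore at most $C_j\zeta^{2j}$. Use this bound for $j\le\lceil1/c\rceil$, and use $|\tr(Q\tilde Q)^j|\le n\zeta^{2j}$ for larger $j$. We obtain $\E\Phi\to0$, which proves the lemma.
\end{proof}

\subsection{Supporting results for the lower bounds}

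We first reduce to the linear model $Y=w'\gamma+N(0,1)$ with Gaussian $w$. Call a pair of priors on $(\Sigma,\gamma)$ \emph{$\rho$-separated} if, with high prior probability, (A2) and (A3) hold, $\nm\gamma\le n^{-\kappa/4}$, $\theta=0$ under the first prior, and $\nm\theta\ge\rho$ under the second. The next proof uses a signed kernel followed by rejection sampling, as in Lou, Bresler and Pananjady (2024).

\begin{lemma}\label{l:transfer}
Fix $\epsilon>0$ and a test $\psi$ for the GLM. There is a test for the linear model whose sum of errors under any $\rho$-separated pair is at most $\mathcal R(\psi,n^{-\epsilon}\rho)+o(1)$. It runs in polynomial time if $\psi$ does.
\end{lemma}

\begin{proof}
Put $\sigma=n^{-\epsilon}$ and $J=\lceil2/\epsilon\rceil$. For $|u|\le1$, Taylor's theorem gives
\[
f(y\mid u)/f(y\mid0)=1+\sum_{j=1}^JP_j(y)u^j+O(|u|^{J+1}e^{C|y|}),
\]
where the $P_j$ are polynomials with mean zero under $f(\cdot\mid0)$. Let $\mathrm{He}_j$ be the monic Hermite polynomials and set
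\[
g(y,Y)=1+\sum_{j=1}^JP_j(y)\sigma^j\mathrm{He}_j(Y).
\]
Let $\bar g$ be $g$ clipped to $[1/2,3/2]$. Given $Y$, draw $y$ from the density proportional to $\bar g(y,Y)f(y\mid0)$ by rejection sampling.

Suppose that $Y\sim N(\eta,1)$ with $|\eta|\le1$. Then $\E\mathrm{He}_j(Y)=\eta^j$, so $\E_Yg(y,Y)f(y\mid0)$ is within $O(\sigma^{J+1})$ of $f(y\mid\sigma\eta)$ in $L^1$. Clipping and normalizing add an error of at most $2\E|g-\bar g|\le2^{J+1}\E|g-1|^{J+1}=O(\sigma^{J+1})$, where $y\sim f(\cdot\mid0)$ is independent of $Y$. The total error per observation is $O(n^{-2})$.

If $\nm\gamma\le n^{-\kappa/4}$, then $\max_i|w_i'\gamma|\le1$ with high probability. The transformed sample is thus within $o(1)$ in total variation of a GLM sample with coefficient $\sigma\gamma$. Apply $\psi$ to it.
\end{proof}

Throughout, $\Ss$ and $\tilde\Ss$ are independent uniform $s$-subsets of $\{1,\ldots,p\}$. Comparison of the hypergeometric and binomial laws, together with (A4), gives
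\begin{equation}\label{overlap}
\E e^{a|\Ss\cap\tilde\Ss|}\le\exp(s^2e^a/p)\le\exp(p^{-\kappa})\qquad(0\le a\le\kappa\log p).
\end{equation}
The following is a version of the second moment bound of Ingster, Tsybakov and Verzelen (2010).

\begin{lemma}\label{l:gauss}
Let $M\in\R^{n\times p}$ have independent $N(0,\mathcal K)$ columns, with $\nm{\mathcal K}\le9$. Let $\alpha^2=\kappa k/(18n)$, $\beta=\alpha1_\Ss/\sqrt s$ and $Y\sim N(M\beta,I)$. The expected total variation distance between the law of $Y$ given $M$ and $N(0,I+\alpha^2\mathcal K)$ tends to zero, uniformly in $\mathcal K$.
\end{lemma}

\begin{proof}
After a rotation, $\mathcal K$ is diagonal and the rows are independent given $\Ss$. The squared correlation $\varrho_i^2$ between $Y_i$ and $(M\beta)_i$ is at most $9\alpha^2$. By Mehler's formula, one plus the expected chi-square divergence is
\[
\E\prod_{i=1}^n\big(1-\varrho_i^2|\Ss\cap\tilde\Ss|/s\big)^{-1}\le\E\exp\big(18n\alpha^2|\Ss\cap\tilde\Ss|/s\big).
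\]
Now apply \eqref{overlap}.
\end{proof}

We also need a way to generate regression data from a noisy matrix. Let $\Gamma\in\R^{r\times p}$ and $\beta\in\R^p$ satisfy $\nm\Gamma\le1$ and $\nm\beta^2\le1/2$. Take independent $z\sim N(0,I_r)$, $Y\sim N(0,(1-\nm\beta^2)^{-1})$ and $\xi\sim N(0,I_p)$, and set
\begin{equation}\label{collider}
x=\Gamma'z+\beta Y+\xi .
\end{equation}
Completing the square gives $Y\mid z,x\sim N(-z'\Gamma\beta+x'\beta,1)$. This is a linear model with $\theta=-\Gamma\beta$, and the spectrum of its $\Sigma$ lies in $[1/4,8]$.

\begin{lemma}\label{l:sim}
Let $\tau=1/(5\sqrt n)$. Let $\hat M$ be the $(r+1)\times p$ matrix obtained by stacking $\Gamma$ and $\beta'$ and adding independent $N(0,\tau^2)$ entries. A polynomial-time randomized map that uses only $\hat M$ and $\nm\beta$ produces a sample within $o(1)$ in total variation of $n$ independent draws from \eqref{collider}.
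\end{lemma}

\begin{proof}
Generate $n$ copies of $(z',Y)$ as the rows of a matrix $F$. With high probability $\tau\nm F\le1$. On this event, set $X=F\hat M+(I-\tau^2FF')^{1/2}\Xi$, where $\Xi$ is a standard Gaussian matrix. Given $F$, the columns of $X$ are independent, with the means required by \eqref{collider} and identity covariance.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

Fix $\epsilon\in(0,1)$. Constants may now depend on $\epsilon$ and $\kappa$. For each of the three terms of $\rho_S^2$, we construct a $\rho$-separated pair whose mixtures are within $o(1)$ in total variation, with $\rho^2$ at least $cn^{-2\epsilon}$ times that term. Since $\epsilon$ is arbitrary, Lemma \ref{l:transfer} then proves the theorem. Parts 1 and 2 are classical, with Part 2 following Cai and Guo (2017).

\medskip\noindent\textbf{Part 1: the term $\sqrt r/n$.}
Take $\Sigma=I$ and $\beta=0$. Under the alternative let $\theta\sim N(0,aI_r)$ with $a=n^{-1-\epsilon}r^{-1/2}$. With high probability, $n^{-2\epsilon}\sqrt r/n\le\nm\theta^2\le n^{-1/2}$. Given $Z$, the Kullback--Leibler divergence of $N(0,I+aZZ')$ from $N(0,I)$ is at most $a^2r\nm Z^4/4=O_p(n^{-2\epsilon})$.

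\medskip\noindent\textbf{Part 2: the term $k^2/n^2$.}
Use \eqref{collider} with $\beta=\tau\mu1_\Ss$ and $\mu^2=(\kappa/2)\log p$. Under the null let $\Gamma=0$. Under the alternative let $\Gamma$ have first row $\beta'$ and all other rows zero. Then $\nm\theta=\nm\beta^2=\kappa k/(50n)$ under the alternative. Under either prior, one plus the chi-square divergence of the law of $\hat M$ from pure noise is at most $\E e^{2\mu^2|\Ss\cap\tilde\Ss|}\to1$. Lemma \ref{l:sim} completes this part.

\medskip\noindent\textbf{Part 3: the term $kr/n^2$.}
Put $q=\lceil n^{1+\epsilon}\rceil$ and $\ell=\lceil1/\epsilon\rceil$, and take $\Theta$, $V$ and $H=H(\Theta)$ from Lemma \ref{l:post}. Write $V=[Z,F]$, where $Z$ has $r$ columns. Denote the corresponding blocks of $H$ by $H_{zz}$, $H_{zf}$, and so on.

\smallskip\emph{Step 1: properties of $H$.}
With high probability the spectrum of $\Theta$ lies in $[1/4,4]$, by the standard bounds on the singular values of a $4q\times q$ Gaussian matrix. Each diagonal entry of $\Theta$ is distributed as $3q/\chi^2_{3q+1}$, so $q^{-1}\tr\Theta=1+O_p(q^{-1/2})$. Bernstein's inequality and a net in $\R^n$ show that, with high probability,
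\begin{equation}\label{goodV}
\nm{VV'/q-I_n}\le C\sqrt{n/q},\qquad\nm V^2\le2q,\qquad\nm Z^2\le Cn .
\end{equation}

Fix $V$ satisfying \eqref{goodV} and let $M=3qI+V'V$. Under the posterior we can write $\Theta=M^{1/2}(G'G)^{-1}M^{1/2}$, where $G$ now denotes a standard Gaussian $(4q+n)\times q$ matrix. Let $\mathcal G$ be the set on which all singular values of $G$ lie in $[\sqrt q/2,4\sqrt q]$. Its complement has probability at most $2e^{-cq}$. On $\mathcal G$ we have $\nm\Theta\le20$, and the identity for the difference of two inverses shows that $G\mapsto\Theta$ is $Cq^{-1/2}$-Lipschitz in Frobenius norm.

On $\{\nm\Theta\le20\}$ we have $\nm H\le C_H$ for a constant $C_H\ge1$. The map $\Theta\mapsto H$ is also $C$-Lipschitz there. Indeed, matrix powers are $C$-Lipschitz and have Frobenius norm at most $C\sqrt q$, while normalized traces are $Cq^{-1/2}$-Lipschitz. Extend $G\mapsto H$ beyond $\mathcal G$ by Kirszbraun's theorem, and project onto the convex set of symmetric matrices of norm at most $C_H$. This gives a $Cq^{-1/2}$-Lipschitz function $\tilde H$ that equals $H$ on $\mathcal G$.

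The diagonal entries of $(G'G)^{-1}$ are inverse chi-square variables, so every fixed moment of $\nm\Theta$ is at most polynomial in $q$. By the Cauchy--Schwarz inequality and Lemma \ref{l:post},
\begin{equation}\label{meanH}
\nm{\E[\tilde H\mid V]-(I-V'V/q)^\ell}_F\le e^{-cq}.
\end{equation}
Since $(I-V'V/q)^\ell V'=V'(I-VV'/q)^\ell$ and $(n/q)^{\ell/2}\le n^{-1/2}$, we obtain
\begin{equation}\label{kill}
\nm{\E[\tilde H\mid V]\,V'}_F\le C\sqrt q .
\end{equation}

For a fixed polynomial $g$, the $zz$ block of $(I-V'V/q)^\ell$ equals $I_r+Z'g(VV'/q)Z/q$. By \eqref{goodV}, it is within $Cn/q$ of $I_r$. Gaussian concentration for $a'\tilde H_{zz}a$ and a net over unit $a\in\R^r$ give $\nm{\tilde H_{zz}-\E[\tilde H_{zz}\mid V]}\le C\sqrt{n/q}$ with high probability. Averaging over $V$ and using \eqref{meanH}, we conclude that the event
\[
\mathcal E=\{I/4\preceq\Theta\preceq4I,\quad H_{zz}\succeq\tfrac34I_r\}
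\]
has high prior probability. This event depends only on $\Theta$.

\smallskip\emph{Step 2: the priors.}
Let $A\in\R^{(q-r)\times p}$ have independent $N(0,1/q)$ entries, with $A$, $\Theta$ and $\Ss$ independent. Given $(\Theta,A)$, generate the predictors by
\[
(z',f')'\sim N(0,\Theta),\qquad x=A'f+\xi,\qquad\xi\sim N(0,I_p)\text{ independent of }(z,f).
\]
Thus $X=FA+\Xi$, with $\Xi$ standard Gaussian. Since $k=o(q)$, with high probability $\nm{A\delta}\le2\nm\delta$ for every $2s$-sparse $\delta$. On $\mathcal E$, the variance of $z'h+x'\delta$ is at least $\nm h^2/4+\nm\delta^2$ for all $(h,\delta)$. On $\V$ it is at most $4\nm h^2+17\nm\delta^2$. Hence (A2) holds.

Under both priors, let $\beta=\alpha1_\Ss/\sqrt s$, with $\alpha$ as in Lemma \ref{l:gauss}. Under the null, $\theta=0$. For the alternative, put $c_0=1/(2C_H^2)$ and
\[
R=2c_0H_{zz}-c_0^2H_{zf}H_{fz}.
\]
On $\mathcal E$ we have $R\succeq c_0I_r$, and we set
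\[
\theta=c_0H_{zf}A\beta+\theta_1,\qquad\theta_1\sim N(0,\alpha^2R/q),
\]
where $\theta_1$ is independent of everything else given $\Theta$. Off $\mathcal E$, set $\theta=0$. Both priors are defined without reference to the sample.

We have $\nm\gamma=O_p(\alpha)=O_p(n^{-\kappa/2})$. By Anderson's inequality, on $\mathcal E$ the variable $\nm\theta^2$ stochastically dominates $(c_0\alpha^2/q)\chi_r^2$. With high probability, therefore,
\[
\nm\theta^2\ge n^{-\epsilon}c_0\alpha^2r/q\ge c\,n^{-2\epsilon}kr/n^2 .
\]
The pair is separated as required.

\smallskip\emph{Step 3: averaging over the support.}
We compare the laws of the enlarged observation $(V,A,\Xi,Y)$, which determines $(Z,X,Y)$. The law of $(V,A,\Xi)$ is the same under both priors. Under the alternative,
\[
Y=Z\theta_1+(F_1A+\Xi)\beta+N(0,I),\qquad F_1=F+c_0ZH_{zf}.
\]
Condition on $(\Theta,V,\theta_1)$, with $\Theta\in\mathcal E$ and $V$ satisfying \eqref{goodV}. The columns of $F_1A+\Xi$ are independent $N(0,\mathcal K)$, where $\mathcal K=I+F_1F_1'/q$ and $\nm{\mathcal K}\le9$. By Lemma \ref{l:gauss}, at a cost of $o(1)$ in total variation, we may replace $Y$ by a $N(Z\theta_1,I+\alpha^2\mathcal K)$ vector that is conditionally independent of $(A,\Xi)$.

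Now integrate out $\theta_1$. Put $P=\diag(I_r,0)$ and $S_0=(1+\alpha^2)I+\alpha^2FF'/q$. Given $(\Theta,V)$, the new response is a centered Gaussian vector with covariance
\begin{equation}\label{cov}
(1+\alpha^2)I+\frac{\alpha^2}q\big(F_1F_1'+ZRZ'\big)=S_0+\frac{c_0\alpha^2}q\,V(PH+HP)V' .
\end{equation}
Under the null, the same argument with $F_1=F$ and $\theta_1=0$ gives $N(0,S_0)$.

\smallskip\emph{Step 4: averaging over the covariance.}
Given $V$, replace $H$ in \eqref{cov} by $\tilde H$, and use the resulting expression off $\mathcal E$ as well. This changes the joint law by $o(1)$. After multiplying the response by $S_0^{-1/2}$, it remains to compare $N(0,I)$ with the posterior mixture of $N(0,I+Q)$, where
\[
Q=\frac{c_0\alpha^2}q\,S_0^{-1/2}V(P\tilde H+\tilde HP)V'S_0^{-1/2}.
\]
By $S_0\succeq I$, \eqref{goodV} and \eqref{kill}, we have $\nm Q\le C\alpha^2$ and $\nm{\E[Q\mid V]}_F\le C\alpha^2$. Moreover, $Q$ is $C\alpha^2q^{-1/2}$-Lipschitz in $G$. Since $\alpha^2\le n^{-\kappa}$ and $q\ge n$, Lemma \ref{l:mix} applies uniformly over $V$ satisfying \eqref{goodV}. The two mixtures are therefore within $o(1)$ in total variation. \qed

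\subsection{Proof of Theorem \ref{t:comp}}

Fix $\epsilon\in(0,1)$. It suffices to prove the claim at separation $n^{-3\epsilon}\rho_P$, and we may pass to subsequences. If $r\le n^\epsilon$, or if $\sqrt r/n$ is the larger term of $\rho_P^2$, then $\rho_P^2\le2n^{\epsilon/2}\rho_S^2$ and Theorem \ref{t:lower} applies. Otherwise, set
\[
N_1=r,\qquad N_2=\lfloor p/4\rfloor,\qquad K_1=\big\lceil n^{-\epsilon}\min\{\sqrt r,\,n/s\}\big\rceil,\qquad K_2=s .
\]
These parameters satisfy the conditions of Conjecture \ref{c:bpc}. We convert such an instance into regression data in three steps.

\smallskip\emph{Step 1: adding a row that is known to be planted.}
Generate a row of $p$ fair bits and let $\mathcal A$ be the set of its ones. With high probability $|\mathcal A|\ge N_2$. Place the columns of the instance at uniformly chosen distinct positions of $\mathcal A$, and fill the other columns with fair bits. Append the generated row as row $r+1$. Under the null, the result is within $o(1)$ of a matrix of independent fair bits.

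Under the planted law, the set $\Ss$ of planted columns is a uniform $s$-subset of $\mathcal A$. Our target law first draws $\Ss$ uniformly from all $s$-subsets and then forces $\Ss\subset\mathcal A$. The ratio of the target probability of $(\Ss,\mathcal A)$ to its actual probability is
\[
2^s\binom{|\mathcal A|}s\Big/\binom ps=\prod_{j=0}^{s-1}\frac{2(|\mathcal A|-j)}{p-j}=1+o_p(1),
\]
because $|\mathcal A|=p/2+O_p(\sqrt p)$ and $s^2=o(p)$. Given $(\Ss,\mathcal A)$, the two laws agree. Up to $o(1)$ in total variation, we have thus planted ones on $(\mathcal T\cup\{r+1\})\times\Ss$ in a matrix of fair bits, where $\mathcal T$ is a uniform $K_1$-subset of $\{1,\ldots,r\}$.

\smallskip\emph{Step 2: from bits to Gaussian variables.}
This step follows Ma and Wu (2015). Let $a=3\sqrt{\log p}$ and $\mu=1/(2a)$, and let $\varphi$ be the standard normal density. Let $g_1$ be the $N(\mu,1)$ density conditioned on $[-a,a]$. For large $p$ we have $g_1\le(e^{1/2}+o(1))\varphi\le2\varphi$, so $g_0=2\varphi-g_1$ is a density. Replace each bit $j$ by an independent draw from $g_j$. A fair bit becomes exactly $N(0,1)$. A planted one becomes a variable within $p^{-4}$ of $N(\mu,1)$ in total variation, and there are at most $2p^2$ planted entries.

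After multiplication by $\tau$, the null instance becomes pure noise. The planted instance becomes, up to $o(1)$, the matrix $\hat M$ of Lemma \ref{l:sim} with
\[
\Gamma=\tau\mu\,1_{\mathcal T}1_\Ss',\qquad\beta=\tau\mu\,1_\Ss .
\]

\smallskip\emph{Step 3: from the matrix to a sample.}
We have $\nm\Gamma^2=\tau^2\mu^2K_1s\le1$, and $\nm\beta^2=\tau^2\mu^2s\le n^{-\kappa}$ is known. Apply Lemma \ref{l:sim}. The planted instance yields a mixture of linear models with
\[
\nm\theta^2=\nm{\Gamma\beta}^2=\tau^4\mu^4K_1s^2\ge n^{-2\epsilon}\rho_P^2
\]
for large $n$, since $\log p=O(\log n)$. By \eqref{overlap}, pure noise is within $o(1)$ of the mixture of $\hat M$ with the same prior on $\beta$ and with $\Gamma=0$. Hence the null instance yields, up to $o(1)$, a mixture of linear models with $\theta=0$.

These two priors are $n^{-\epsilon}\rho_P$-separated, and every step runs in polynomial time. By Lemma \ref{l:transfer}, a polynomial-time test $\psi$ gives a polynomial-time algorithm for the planted clique instance whose sum of errors is at most $\mathcal R(\psi,n^{-3\epsilon}\rho_P)+o(1)$. Conjecture \ref{c:bpc} completes the proof. \qed

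\section{Discussion of Technical Conditions}

Condition (A1) holds in linear regression with $\phi\le L$, where $b''=1$ and $b'''=0$. It also holds in logistic regression, where $|b'''|\le b''\le1/4$. It excludes Poisson regression. The restriction $s\le p^{1/2-\kappa}$ in (A4) is that of Cai and Guo (2017), and it matters only for the lower bounds.

Condition (A2) bounds the smallest eigenvalue of $\Sigma$ from below and its sparse eigenvalues from above. It therefore allows predictors with factor structure, and Part 3 of the proof of Theorem \ref{t:lower} uses such predictors. All our other constructions have spectrum in $[1/4,8]$. If the whole spectrum of $\Sigma$ is required to be bounded, the polynomial-time rate is thus unchanged, and the minimax rate is unchanged whenever $r\le\max\{k,n^2/k^2\}$. We do not determine the minimax rate over that smaller class for larger $r$.

\end{document}
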